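# Mayer Problem with a Borel Terminal Cost and a Nonconvex Hamiltonian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plaskacz and Quincampoix proved that the Bellman equation of a Mayer control problem has a unique generalized solution for every bounded terminal cost. We treat positively homogeneous Lipschitz Hamiltonians that need not be convex or concave, with a bounded Borel cost. Along any uniformly increasing family of such Hamiltonians, for instance $H+\lambda|p|$, the generalized solution exists at each point for all but countably many $\lambda$. For almost every $\lambda$ it exists outside a countably rectifiable set of codimension one. Under Isaacs' condition we obtain a value for the corresponding differential games, with the same exceptions, and a version for state constraints that shrink uniformly with $\lambda$. Examples show that the exceptional parameters, the exceptional points and the Borel assumption cannot be removed.

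## 1. Introduction

Consider the Mayer problem with two players

$$x'(t)=f(t,x(t),u(t),v(t)),\qquad x(t_0)=x_0, \tag{1}$$

in which $u$ is chosen to minimize $g(x(T))$ and $v$ to maximize it. Under Isaacs' condition

$$H(t,x,p):=\min_u\max_v\,\langle f(t,x,u,v),p\rangle=\max_v\min_u\,\langle f(t,x,u,v),p\rangle, \tag{2}$$

the associated Hamilton–Jacobi problem is

$$\frac{\partial V}{\partial t}+H\Big(t,x,\frac{\partial V}{\partial x}\Big)=0\ \text{ in }\Omega:=(0,T)\times\mathbb R^n,\qquad V(T,\cdot)=g. \tag{3}$$

When the second player is absent, $H$ is concave in $p$. In that case Barron and Jensen [4] and Frankowska [9] treated lower semicontinuous costs. Plaskacz and Quincampoix [15, Theorem 3] then removed all regularity. For any bounded $g$, the supremum of the subsolutions of (3) equals the infimum of the supersolutions, and this *generalized solution* is the value function.

Without convexity or concavity, the same authors obtained the equality of the two envelopes for semicontinuous $g$ [16]. This is the closest earlier result and, to our knowledge, the best one for general Hamiltonians. Related notions of discontinuous solution appear in [2, Chapter V], [6], [10] and [17], and a one-dimensional uniqueness theorem for finitely many jumps is proved in [5]. The semicontinuous case gives only trivial bounds when, for example, $g$ is the indicator of a dense set with dense complement.

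Our aim is to pass from semicontinuous costs to all bounded Borel costs, with no convexity. We prove that the infimum of the supersolutions for $H$ is at most the supremum of the subsolutions for $H+\varepsilon|p|$, for every $\varepsilon>0$. It follows that, in a uniformly increasing family $(H_\lambda)$, the envelopes can differ only on countably many locally Lipschitz graphs $\lambda=\Lambda_c(t,x)$ (Theorem 4). Off these graphs the game (1) has a value (Theorem 8). State constraints are treated in Theorem 11.

For concave $H$, the theorem of [15] needs neither exceptions nor measurability, and we do not supersede it there. Three examples at the end show that these restrictions are forced once concavity is dropped.

The key point is a reduction to an infinite game with *finitely many* moves at each stage. Martin's theorem [13] provides a winning strategy. Finiteness makes its set of outcomes compact, and compact targets are covered by the classical theory.

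Auxiliary games of perfect information were used to obtain values for Borel payoffs by Martin [14], and Borel determinacy is applied to games in metric spaces in [8]. A margin in speed is used in [1] to transfer open determinacy to a pursuit game. The language of bridges and the alternative for closed targets come from Krasovskii and Subbotin [12].

We use the following assumptions.

**(H1)** $H:[0,T]\times\mathbb R^n\times\mathbb R^n\to\mathbb R$ is continuous and positively homogeneous of degree one in $p$, and
$$|H(t,x,p)-H(t,x,q)|\le L(1+|x|)|p-q|,\qquad |H(t,x,p)-H(t,y,p)|\le L|x-y||p|.$$

**(H2)** $I$ is a bounded open interval, the Hamiltonians $H_\lambda$, $\lambda\in I$, satisfy (H1) with the same $L$, and
$$H_\mu\ge H_\lambda+(\mu-\lambda)|p|\quad\text{for }\lambda<\mu .$$

The Hamiltonians of [15] satisfy (H1). If $H$ satisfies (H1), then $H+\lambda|p|$ satisfies (H2).

## 2. The problem without constraints

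### 2.1. Generalized solutions and bridges

A *subsolution* for $H$ is an upper semicontinuous $\phi:(0,T]\times\mathbb R^n\to\mathbb R$ such that $\chi_t+H(t,x,\nabla\chi)\ge0$ at every local maximum in $\Omega$ of $\phi-\chi$, for every $\chi\in C^1$. A *supersolution* is a lower semicontinuous function satisfying the opposite inequality at local minima. We write $z=(t,x)$. The distance to a set $C$ is $d_C$, and its indicator is $1_C$.

**Definition 1** (cf. [15]). For bounded $g$, set
$$\underline V[H,g]=\sup\{\phi:\ \phi\text{ is a subsolution},\ \phi(T,\cdot)\le g\},$$
$$\overline V[H,g]=\inf\{\psi:\ \psi\text{ is a supersolution},\ \psi(T,\cdot)\ge g\}.$$
The *generalized solution of (3) exists at $z$* if these envelopes agree at $z$. It is then their common value, and so is unique.

Let $P$ be a relatively closed subset of $(0,T]\times\mathbb R^n$, with sections $P(t)$. We call $P$ a *bridge* if $1_P$ is a subsolution, and a *cobridge* if $-1_P$ is a supersolution. It *ends in* $C$ if $P(T)\subset C$. The whole strip is both a bridge and a cobridge.

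The following facts are classical. Here and in Proposition 9, $T$ may be replaced by any smaller horizon.

**Proposition 2.** *Let $H$ satisfy (H1).*

(i) *If $\phi$ is a bounded subsolution, $\psi$ is a bounded supersolution and $\phi(T,\cdot)\le\psi(T,\cdot)$, then $\phi\le\psi$.*

(ii) *For every bounded Lipschitz $h$ there is a bounded continuous $\Phi$ with $\Phi(T,\cdot)=h$ that is both a subsolution and a supersolution.*

(iii) *If $\phi$ is a subsolution, each set $\{\phi\ge c\}$ is a bridge. If $\psi$ is a supersolution, each set $\{\psi\le c\}$ is a cobridge.*

For (i) and (ii) see [17, Chapters I and II]. Statement (iii) is the level set property (cf. [3]). Indeed, by homogeneity $\theta\circ\phi$ is a subsolution for smooth $\theta$ with $\theta'>0$, and $1_{[c,\infty)}$ is a decreasing limit of such functions $\theta$.

**Lemma 3.** *Let $H$ satisfy (H1), let $g$ be bounded, and let $z\in\Omega$.*

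(i) *If $\underline V(z)>c$, some bridge through $z$ ends in $\{g>c\}$. If some bridge through $z$ ends in $\{g\ge c\}$, then $\underline V(z)\ge c$. The same holds for $\overline V$ and cobridges, with the inequalities reversed.*

(ii) $\underline V(z)\le\overline V(z)$.

(iii) *Let $C$ be nonempty and closed. If no bridge through $z$ ends in $C$, then some cobridge through $z$ ends in $\mathbb R^n\setminus C$. The same holds with bridges and cobridges exchanged.*

*Proof.* (i) The first claim follows from Proposition 2(iii). For the second, use the subsolution $m+(c-m)1_P$, where $P$ is the given bridge and $m=\min(c,\inf g)$.

(ii) Suppose that $\phi,\psi$ are as in Definition 1 and $\phi(z)>\psi(z)$. The sets $P=\{\phi\ge\phi(z)\}$ and $Q=\{\psi\le\psi(z)\}$ are disjoint at time $T$. Proposition 2 gives $1_P\le1-1_Q$, which is false at $z$.

(iii) Let $\Phi$ be the solution with terminal data $-\min(1,d_C)$. If $\Phi(z)\ge0$, then $\{\Phi\ge0\}$ is a bridge through $z$ ending in $C$. Otherwise $\{\Phi\le\Phi(z)\}$ is the required cobridge.

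The remaining claims are symmetric. □

### 2.2. Borel terminal costs

The main result is the following.

**Theorem 4.** *Let $g:\mathbb R^n\to\mathbb R$ be bounded and Borel.*

(i) *For each compact $\Gamma\subset\Omega$ there is $\delta>0$, depending only on $\Gamma$, $L$ and $T$, with the following property. If $H^-,H^+$ satisfy (H1) and $H^+\ge H^-+\varepsilon|p|$ with $\varepsilon>0$, then*
$$\overline V[H^-,g](z)\le\underline V[H^+,g](z')\qquad\text{for } z,z'\in\Gamma,\ |z-z'|\le\delta\varepsilon. \tag{4}$$

(ii) *Assume (H2). There are locally Lipschitz functions $\Lambda_c:\Omega\to\mathbb R$, $c\in\mathbb Q$, such that the generalized solution for $(H_\lambda,g)$ exists at every $z\in\Omega$ outside*
$$E_\lambda:=\bigcup_{c\in\mathbb Q}\{\Lambda_c=\lambda\}.$$
*At each such pair $(\lambda,z)$, both envelopes are jointly continuous in the parameter and the point. Moreover:*

- (a) *each $z\in\Omega$ belongs to $E_\lambda$ for at most countably many $\lambda$;*
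- (b) *for all but countably many $\lambda$, the set $E_\lambda$ is Lebesgue null and meagre;*
- (c) *for almost every $\lambda$, the set $E_\lambda\subset\mathbb R^{n+1}$ is countably $\mathcal H^n$-rectifiable.*

The proof relies on Martin's theorem and two lemmas.

**Proposition 5** (Borel determinacy, [13]). *Consider an infinite game of perfect information between players I and II, with a finite nonempty set of legal moves at each position. If the set of plays won by I is Borel in the product topology, then one of the players has a winning strategy.*

Put $N=1+LT$. The first lemma says that a margin between the Hamiltonians forces a bridge and a nearby cobridge to meet.

**Lemma 6.** *Let $H^\pm$ satisfy (H1), with $H^+\ge H^-+\varepsilon|p|$ and $\varepsilon\ge0$. Let $P$ be a bridge for $H^-$ and $Q$ a cobridge for $H^+$, both given at least up to time $s'\le T$. Suppose that $0<s<s'$, $x\in P(s)$, $y\in Q(s)$ and*
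$$N|x-y|\le\varepsilon(s'-s).$$
*Then there is $w\in P(s')\cap Q(s')$ with $|w-y|\le(1+|y|)(e^{L(s'-s)}-1)$.*

*Proof.* For $0<t\le s'$ set
$$\xi(t)=\frac{s'-t}{s'-s}(y-x),\qquad \phi_0(t,w)=1_P(t,w-\xi(t)).$$
Then $|\xi'|+L|\xi|\le N|\xi'|\le\varepsilon$. At a local maximum $(t,w)$ of $\phi_0-\chi$ with $t<s'$, a change of variables gives
$$0\le\chi_t+\langle\xi',\nabla\chi\rangle+H^-(t,w-\xi,\nabla\chi)\le\chi_t+H^+(t,w,\nabla\chi).$$
Thus $\phi_0$ is a subsolution for $H^+$, and $\phi_0(s,y)=1$.

To localize, fix $\eta>0$ and put
$$\Theta(t,w)=e^{-L(t-s)}\Big(1+|y|+\sqrt{\eta^2+|w-y|^2}\Big).$$
Then $-\Theta_t\ge L(1+|w|)|\nabla\Theta|$. Take a nonincreasing $\theta\in C^1(\mathbb R)$ equal to $0$ up to $1+|y|+\eta$ and to $-1$ from $1+|y|+2\eta$ on. The function $\zeta=\theta\circ\Theta$ satisfies $\zeta_t\ge L(1+|w|)|\nabla\zeta|$. By (H1), $\phi=\phi_0+\zeta$ is again a subsolution for $H^+$.

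At $(s,y)$ we have $\phi=1>0=1-1_Q$. By Proposition 2(i), $\phi>1-1_Q$ at some point $(s',w)$. This forces $w\in P(s')\cap Q(s')$ and $\zeta(s',w)>-1$. Hence
$$1+|y|+|w-y|\le e^{L(s'-s)}(1+|y|+2\eta).$$
Let $\eta\to0$ and use that $P(s')\cap Q(s')$ is closed. □

**Lemma 7.** *Let $\underline w_\lambda\le\overline w_\lambda$, $\lambda\in I$, be real functions on $\Omega$. Suppose that for each compact $\Gamma\subset\Omega$ and each $\lambda<\mu$ there is $r>0$ such that*
$$\overline w_\lambda(z)\le\underline w_\mu(z')\qquad\text{for }z,z'\in\Gamma,\ |z-z'|\le r. \tag{5}$$
*Then there are continuous functions $\Lambda_c$, $c\in\mathbb Q$, with the following property. If $\lambda\ne\Lambda_c(z)$ for all $c$, then $\underline w$ and $\overline w$ agree and are jointly continuous at $(\lambda,z)$. If one can take $r=\delta(\mu-\lambda)$ with $\delta>0$ depending only on $\Gamma$, the $\Lambda_c$ are locally Lipschitz.*

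*Proof.* Taking $z=z'$ shows that both families are nondecreasing in $\lambda$. Define
$$\Lambda_c(z)=\inf\{\lambda\in I:\underline w_\lambda(z)>c\},$$
with $\inf\emptyset=\sup I$. By (5),
$$\lambda>\Lambda_c(z)\ \Rightarrow\ \underline w_\lambda(z)>c,\qquad\quad \lambda<\Lambda_c(z)\ \Rightarrow\ \overline w_\lambda(z)\le c. \tag{6}$$
Consequently $\Lambda_c(z)<\lambda<\mu<\Lambda_c(z')$ is impossible for $z,z'$ as in (5). This proves that $\Lambda_c$ is continuous. In the last case it gives $|\Lambda_c(z)-\Lambda_c(z')|\le|z-z'|/\delta$ on $\Gamma$.

Suppose that $\lambda\ne\Lambda_c(z)$ for all rational $c$. For each such $c$, one of the two conclusions in (6) holds on a neighbourhood of $(\lambda,z)$. It must be the first if $c<\overline w_\lambda(z)$, and the second if $c>\underline w_\lambda(z)$. Equality and continuity follow. □

*Proof of Theorem 4.* Choose $\tau,R>0$ with $t\le T-\tau$ and $|x|\le R$ on $\Gamma$. Set
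$$C_1=1+(1+R)Le^{LT},\qquad\delta=\frac{\tau}{4NC_1}.$$
Let $z=(t,x)$ and $z'=(t',x')$ be as in (4). Suppose, for a contradiction, that
$$\underline V[H^+,g](z')<c<\overline V[H^-,g](z). \tag{7}$$

*Step 1: a finitely branching tree.* Put $x_0=x$, $t_0=\max(t,t')$, and
$$t_k=T-2^{-k}(T-t_0),\qquad h_k=t_{k+1}-t_k,\qquad\rho_k=\frac{\varepsilon h_k}{2N}.$$
Say that a set $P$ is *$k$-near* $y$ if $P(t_k)$ contains a point within distance $\rho_k$ of $y$.

Every $H^-$-bridge through $z$ and every $H^+$-cobridge through $z'$ is $0$-near $x_0$. Indeed, if its initial time is less than $t_0$, apply Lemma 6 with the whole strip as the other set. In all cases its section at $t_0$ has a point whose distance from $x_0$ is at most
$$|x-x'|+(1+R)(e^{L|t-t'|}-1)\le C_1|z-z'|\le\frac{\varepsilon\tau}{4N}\le\rho_0 .$$

For each $y$, fix a finite $\rho_{k+1}$-dense subset $X_k(y)$ of the closed ball with centre $y$ and radius
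$$\rho_k+(1+|y|+\rho_k)(e^{Lh_k}-1).$$
If $x_{k+1}\in X_k(x_k)$ for all $k$, then $1+|x_{k+1}|\le(1+|x_k|+\rho_k)e^{Lh_k}$. All such sequences starting at $x_0$ are therefore uniformly bounded. Hence $|x_{k+1}-x_k|\le C_22^{-k}$ with a common constant $C_2$, and they converge at a uniform rate. We denote the limit by $x_\infty$.

The tree has the following property.

(∗) *If an $H^-$-bridge $P$ and an $H^+$-cobridge $Q$ are both $k$-near $y$, then both are $(k+1)$-near a common point of $X_k(y)$.*

To see this, take points of $P(t_k)$ and $Q(t_k)$ within $\rho_k$ of $y$. Their distance is at most $2\rho_k=\varepsilon h_k/N$. Lemma 6 gives $w\in P(t_{k+1})\cap Q(t_{k+1})$ in the ball above. Any point of $X_k(y)$ within $\rho_{k+1}$ of $w$ will do.

*Step 2: the auxiliary game.* At stage $k$ the current point is $x_k$. Player I names a subset of $X_k(x_k)$ of the form
$$Z(P)=\{y\in X_k(x_k):\ P\text{ is }(k+1)\text{-near }y\},$$
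where $P$ is some $H^-$-bridge that is $k$-near $x_k$. The move is the subset, not the bridge. Player II then chooses $x_{k+1}$ in that subset. Player I wins if $g(x_\infty)\ge c$.

The whole strip always gives I a legal move. Each $Z(P)$ is nonempty, by (∗) with $Q$ the whole strip. Both players have finitely many moves at each position. The space of plays is thus compact, and $x_\infty$ is continuous on it by Step 1. Since $g$ is Borel, Proposition 5 gives one of the players a winning strategy.

The plays consistent with that strategy form a nonempty closed set. So the set $C$ of their limits $x_\infty$ is nonempty and compact.

*Step 3: neither player can win.* Suppose the strategy belongs to I. Then $C\subset\{g\ge c\}$. By (7) and Lemma 3(i), no $H^+$-bridge through $z'$ ends in $C$. Lemma 3(iii) gives an $H^+$-cobridge $Q$ through $z'$ with $Q(T)\cap C=\emptyset$.

This cobridge is $0$-near $x_0$. By (∗), II can answer the strategy so that $Q$ is $k$-near $x_k$ for every $k$. Since $Q$ is closed, $x_\infty\in Q(T)$. But $x_\infty\in C$, a contradiction.

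Suppose the strategy belongs to II. Then $C\subset\{g<c\}$. By (7), no $H^-$-cobridge through $z$ ends in $C$. Hence there is an $H^-$-bridge $P$ through $z$ with $P(T)\cap C=\emptyset$.

Let I play $Z(P)$ at every stage. By induction these moves are legal and $P$ is $k$-near $x_k$ for every $k$. Thus $x_\infty\in P(T)\cap C$, again a contradiction. This proves (i).

*Step 4: the exceptional sets.* By (i) and Lemma 3(ii), Lemma 7 applies to the two envelopes for $H_\lambda$, with $r=\delta(\mu-\lambda)$. It gives the functions $\Lambda_c$, and (a) is immediate.

For fixed $c$, the level sets of $\Lambda_c$ are closed and pairwise disjoint. At most countably many have positive measure, and a closed null set is nowhere dense. This proves (b).

Almost every level set of a real Lipschitz function on $\mathbb R^{n+1}$ is countably $\mathcal H^n$-rectifiable [7, 3.2.15]. Applying this locally to each $\Lambda_c$ proves (c). □

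### 2.3. The value of the game

We assume the following about the dynamics.

**(H3)** The controls $u,v$ range over compact subsets of Euclidean spaces. The map $f$ is continuous and $L$-Lipschitz in $x$, satisfies $|f|\le L(1+|x|)$, and obeys (2).

Its Hamiltonian then satisfies (H1).

A *strategy* of the minimizer is a map $\alpha$ from measurable controls $v(\cdot)$ to measurable controls $u(\cdot)$, together with sampling times $t_0=\tau_0<\tau_1<\cdots$ that either reach $T$ or tend to $T$. We require that $\alpha(v)$ on $[t_0,\tau_{j+1}]$ depend only on $v$ on $[t_0,\tau_j]$. Strategies $\beta$ of the maximizer are defined likewise.

Induction over the merged sampling times shows that each pair of strategies has a unique outcome $u=\alpha(v)$, $v=\beta(u)$. Therefore
$$W^-:=\sup_\beta\inf_u g(x(T))\ \le\ W^+:=\inf_\alpha\sup_v g(x(T)).$$
The game *has a value* at an initial point if equality holds there.

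**Theorem 8.** *Let $f_\lambda$, $\lambda\in I$, satisfy (H3), let their Hamiltonians satisfy (H2), and let $g$ be bounded and Borel. At every $z\in\Omega\setminus E_\lambda$, the game with dynamics $f_\lambda$ has a value, equal to the generalized solution for $(H_\lambda,g)$.*

We use the classical theorem for regular costs.

**Proposition 9** ([12], [17, Chapter III]). *Assume (H3), and let $h,\Phi$ be as in Proposition 2(ii). From any $z\in\Omega$ and for any $\eta>0$, the minimizer can guarantee $h(x(T))\le\Phi(z)+\eta$, and the maximizer can guarantee $h(x(T))\ge\Phi(z)-\eta$. Both can do so with finitely many sampling times.*

For a Borel cost, reaching a target approximately is not enough. The margin allows a player to reach it exactly.

**Lemma 10.** *Let $f$ satisfy (H3), with Hamiltonian $H$, and let $\varepsilon>0$. Suppose that $P$ is a bridge through $z\in\Omega$ for a Hamiltonian $H^-\le H-\varepsilon|p|$ satisfying (H1). Then the maximizer has a strategy from $z$ that guarantees $x(T)\in P(T)$. The same holds for the minimizer and a cobridge for $H^+\ge H+\varepsilon|p|$.*

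*Proof.* Let $t_0$ be the initial time, and define $t_k,\rho_k$ as in Step 1 above. Decrease $\varepsilon$ so that all $\rho_k<1$. By Lemma 6, the sections $P(t_k)$ are nonempty.

Suppose that $P$ is $k$-near $y$. Let $\Phi$ be the solution for $H$ with data $-\min(1,d_{P(t_{k+1})})$ at time $t_{k+1}$. By Lemma 6, the cobridge $\{\Phi\le\Phi(t_k,y)\}$ meets $P$ at time $t_{k+1}$. Hence $\Phi(t_k,y)\ge0$.

Proposition 9 gives a strategy on $[t_k,t_{k+1}]$ that leads from $y$ to within $\rho_{k+1}/2$ of $P(t_{k+1})$. By Gronwall's inequality, the same strategy leads to within $\rho_{k+1}$ from all points close to $y$.

Trajectories from $z$ stay in a fixed closed ball, and the points of this ball within $\rho_k$ of $P(t_k)$ form a compact set. Finitely many of the above strategies therefore suffice at stage $k$, and we merge their sampling times. Concatenating the stages gives $d_{P(t_k)}(x(t_k))\le\rho_k$ for all $k$. As $P$ is closed, $x(T)\in P(T)$. The other case is symmetric. □

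*Proof of Theorem 8.* Let $V$ be the generalized solution for $(H_\lambda,g)$ at $z$, and let $c<V<c'$. By the continuity in Theorem 4(ii), there are $\lambda'<\lambda<\lambda''$ with
$$\underline V[H_{\lambda'},g](z)>c,\qquad\overline V[H_{\lambda''},g](z)<c'.$$
Lemmas 3(i) and 10 give $c\le W^-(z)\le W^+(z)\le c'$. □

## 3. The problem with state constraints

Let $|g|\le M$, and let $K_\lambda$, $\lambda\in I$, be nonempty closed sets such that
$$K_\mu+(\mu-\lambda)B\subset K_\lambda\qquad\text{for }\lambda<\mu, \tag{8}$$
where $B$ is the closed unit ball. The nonempty sublevel sets $\{k\le-\lambda\}$ of a $1$-Lipschitz function $k$ are an example.

In the *constrained game*, the minimizer pays $g(x(T))$ if the trajectory of $f_\lambda$ stays in $K_\lambda$, and $M+1$ otherwise. No controllability is assumed.

Following [15, Proposition 7], we add a variable $y$ with $y'=d_{K_\lambda}(x)$ and $y(t_0)=0$. The cost becomes $\widetilde g(x(T),y(T))$, and the Hamiltonian becomes $\widetilde H_\lambda$, where
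$$\widetilde g(x,y)=\begin{cases}g(x),&y\le0,\\ M+1,&y>0,\end{cases}\qquad \widetilde H_\lambda=H_\lambda(t,x,p)+d_{K_\lambda}(x)\,q.$$
This family does not satisfy (H2), since it has no margin in $q$.

**Theorem 11.** *Assume (8) and the hypotheses of Theorem 8. There are continuous functions $\Lambda_c$ on $\Omega$, $c\in\mathbb Q$, with the following property. If $\lambda\ne\Lambda_c(z)$ for all $c$, the constrained game has a value at $z$, equal to*
$$\underline V[\widetilde H_\lambda,\widetilde g](z,0)=\overline V[\widetilde H_\lambda,\widetilde g](z,0).$$
*The exceptional sets satisfy (a) and (b) of Theorem 4.*

*Proof.* Let $\underline w_\lambda(z)$ be the supremum of those $c$ for which the maximizer can confine $(x(T),y(T))$ to a closed subset of $\{\widetilde g\ge c\}$. Define $\overline w_\lambda(z)$ as the corresponding infimum for the minimizer and $\{\widetilde g\le c\}$. The lower and upper values lie between these two numbers.

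So do the two envelopes at $(z,0)$. Indeed, suppose the maximizer can confine the endpoint to a closed set $C$, and let $\Phi$ be the solution for $\widetilde H_\lambda$ with data $-\min(1,d_C)$. Playing this strategy against those of Proposition 9 gives $\Phi(z,0)\ge0$. Thus $\{\Phi\ge0\}$ is a bridge through $(z,0)$ ending in $C$, and Lemma 3(i) applies. The other bound is symmetric.

By Lemma 7 and the argument of Step 4, it remains to prove (5).

*Step 1: an auxiliary margin.* Fix $\Gamma$ and $\lambda<\mu$. Put $\nu=(\lambda+\mu)/2$, $\gamma=(\mu-\lambda)/2$ and $d=d_{K_\nu}$. Trajectories of $f_\lambda$ and $f_\mu$ starting in $\Gamma$ have uniformly bounded speed, and their duration is bounded below. So there is $\ell>0$ such that, for all these trajectories and every nonempty closed set $S$,
$$\max_t d_S(x(t))\ge\gamma\quad\Longrightarrow\quad\int_{t_0}^Td_S(x(t))\,dt>2\ell. \tag{9}$$

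Set $\kappa=\ell/T$, $\widehat g(x,y)=\widetilde g(x,y-\ell)$, and
$$G_\sigma=H_{\nu+\sigma\gamma}(t,x,p)+d(x)q+\sigma\kappa|q|,\qquad-1\le\sigma\le1.$$
These Hamiltonians satisfy (H1) on $\mathbb R^{n+1}$ with a common constant. For $\sigma<\sigma'$,
$$G_{\sigma'}-G_\sigma\ge(\sigma'-\sigma)\min(\gamma,\kappa)\,|(p,q)|.$$
By Theorem 4(i), there is $r>0$ such that
$$m:=\overline V[G_{-1/2},\widehat g](z,0)\le\underline V[G_{1/2},\widehat g](z',0)$$
for $z,z'\in\Gamma$ with $|z-z'|\le r$. We show that $\overline w_\lambda(z)\le m\le\underline w_\mu(z')$.

Consider the equation $\widehat y\,'=d(x)+\kappa e$, $\widehat y(t_0)=0$, with an extra control $e\in[-1,1]$. Combined with $f_\lambda$, and with $e$ chosen by the minimizer, it has Hamiltonian $G_{-1}$. Combined with $f_\mu$, and with $e$ chosen by the maximizer, it has Hamiltonian $G_1$. A strategy of the player who owns $e$ gives a strategy in the constrained game when $e$ is discarded.

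*Step 2: the minimizer.* Since $\overline w_\lambda\le M+1$, it suffices to show $\overline w_\lambda(z)\le c$ when $m<c\le M+1$. By Lemmas 3(i) and 10, the minimizer can confine $(x(T),\widehat y(T))$ to a closed set $D\subset\{\widehat g<c\}$.

Then $|\widehat y(T)|\le\ell$ and $\int d(x(t))\,dt\le2\ell$. By (9) and (8), the trajectory stays in $K_\lambda$. Also, $x(T)$ belongs to
$$D_0=\{x:\ (x,y)\in D\text{ for some }|y|\le\ell\},$$
which is a closed subset of $\{g<c\}$. The original endpoint $(x(T),y(T))$ thus lies in $D_0\times\{0\}$, and $\overline w_\lambda(z)\le c$.

*Step 3: the maximizer.* Let $c<m$. From $z'$, the maximizer can confine $(x(T),\widehat y(T))$ to a closed set $D\subset\{\widehat g>c\}$. Define $D_0\subset\{g>c\}$ as before.

If the trajectory stays in $K_\nu$, then $|\widehat y(T)|\le\ell$, so $x(T)\in D_0$. Otherwise it reaches distance $\gamma$ from $K_\mu$ by (8), and (9) gives $y(T)>2\ell$. In both cases the original endpoint lies in the closed set
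$$(D_0\times\mathbb R)\cup\{y\ge2\ell\}\subset\{\widetilde g\ge c\}.$$
Hence $\underline w_\mu(z')\ge c$. □

**Remarks.** The following examples show that the restrictions in Theorem 4 are needed. In all of them $T=3$, $I=(-\frac12,\frac12)$, and
$$H_\lambda(p)=a\sum_{i\ne2}|p_i|-b|p_2|,\qquad a=1+\lambda,\quad b=1-\lambda.$$
This family satisfies (H2). The minimizer moves $x_2$, and the maximizer moves the other coordinates. We use two steering rules, valid for $0<s<s+h\le T$.

- **(S1)** If $P$ is a bridge, $x\in P(s)$ and $|w|\le b$, then $P(s+h)$ contains a point $x'$ with $x_2'=x_2+hw$ and $|x_i'-x_i|\le ah$ for $i\neq2$.
- **(S2)** If $Q$ is a cobridge, $x\in Q(s)$ and $|w_i|\le a$ for $i\ne2$, then $Q(s+h)$ contains a point $x'$ with $x_i'=x_i+hw_i$ for $i\ne2$ and $|x_2'-x_2|\le bh$.

To prove (S1), let $S$ be the forward cone from $(s,x)$ generated by the velocities $\xi$ with $\xi_2=w$ and $|\xi_i|\le a$ for $i\neq2$. At a local minimum of $-1_S-\chi$ lying in $S$, we have $\chi_t+\langle\xi,\nabla\chi\rangle\le0$ for all these $\xi$. Hence $\chi_t+H_\lambda(\nabla\chi)\le0$, and $S$ is a cobridge. Now apply Lemma 6 with $\varepsilon=0$. The proof of (S2) is symmetric.

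**Example 1** (exceptional parameters). Let $n=2$ and fix $\lambda$. Put $\tau=1/b$ and $s=T-\tau$. Let $g=1-1_D$, where
$$D=\{x_2\ge1,\ x_1<a\tau\}\cup\{x_2\le-1,\ x_1\ge-a\tau\}.$$
We claim that $\underline V=0$ and $\overline V=1$ on the open set
$$O_\lambda=\{0<t<s,\ |x_1|<a(s-t),\ |x_2|<b(s-t)\}.$$

Let $P$ be a bridge through $(t,x)\in O_\lambda$. By (S1), steer inside $P$ to $x_2=0$ at time $s$. If $x_1<0$ there, steer on to $x_2=1$ at time $T$. Otherwise steer to $x_2=-1$. In either case the endpoint lies in $D$. So no bridge through $(t,x)$ ends in $\{g>0\}$, and $\underline V(t,x)=0$.

Suppose that a cobridge $Q$ through $(t,x)$ ends in $D$. The set $\{x'\in Q(T):x_2'\ge1,\ |x'-x|\le3T\}$ is compact, so $x_1'\le a\tau-2\eta$ on it for all small $\eta>0$. Take $\eta$ so small that also $|x_1+\eta|\le a(s-t)$ and $h:=\eta/(2a)<\tau$. By (S2), steer inside $Q$ so that $x_1=-\eta$ at time $s+h$. There are two cases.

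- If $x_2\ge0$ at that time, move right at speed $a$. The endpoint has $x_2>-1$, hence $x_2\ge1$ because it lies in $D$. It also has $x_1=a\tau-3\eta/2$, contrary to the choice of $\eta$.
- If $x_2<0$, move left at speed $a$. The endpoint has $x_2<1$ and $x_1=-a\tau-\eta/2$, so it is not in $D$.

No such cobridge exists, and $\overline V(t,x)=1$. Thus for the single Hamiltonian $|p_1|-|p_2|$, the generalized solution for a Borel cost can fail to exist on an open set.

**Example 2** (exceptional points). Let $n=3$ and $g=1-1_D$, where now
$$D=\{x_2\ge1,\ x_3+x_1<0\}\cup\{x_2\le-1,\ x_3-x_1\le0\}.$$
This set does not depend on $\lambda$. Its sections grow as $x_3$ decreases, and the section $x_3=-a\tau$ is the target of Example 1.

Start from a point with
$$(t,x_1,x_2)\in O_\lambda,\qquad x_3+a(T-t)=-a\tau.$$
In the first argument of Example 1, the endpoint automatically has $x_3\le-a\tau$. In the second, increase $x_3$ at speed $a$ throughout, and apply the compactness argument to $Q(T)\cap\{x_3=-a\tau\}$. We again obtain $\underline V=0$ and $\overline V=1$.

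For this one cost and *every* $\lambda$, the solution therefore fails to exist on a piece of a hyperplane. The dimension in Theorem 4(ii)(c) cannot be lowered in general.

**Example 3** (the Borel assumption). Let $n=2$ and $G\subset\{-1,1\}^{\mathbb N}$. In the game $G$, players I and II alternately choose digits $\omega_0,\omega_1,\dots$, and I wins if $\omega\in G$. Define
$$\pi(\omega)=\Big(\sum_{k\text{ even}}\omega_k5^{-k},\ \sum_{k\text{ odd}}\omega_k5^{-k}\Big).$$
This is a homeomorphism onto a product $C'\times C''$ of Cantor sets. Let
$$A=\pi(G)\cup\big(\mathbb R\times(\mathbb R\setminus C'')\big),\qquad g=1_A,\qquad z_0=(\tfrac12,0,0).$$
We claim that if the generalized solution exists at $z_0$ for even one $\lambda$, then $G$ is determined. By Lemma 3(i), in that case either a bridge through $z_0$ ends in $A$, or a cobridge through $z_0$ ends in its complement.

Suppose there is such a bridge $P$. Put $s_k=T-5^{-k}/2$ for $k\ge-1$, so that $s_k-s_{k-1}=2\cdot5^{-k}$. Starting from $x^{-1}=0$, player I uses (S1) to select points $x^k\in P(s_k)$.

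- For odd $k$, after II has played $\omega_k$, player I changes $x_2$ by $\omega_k5^{-k}$. This needs speed $\frac12<b$.
- For even $k$, player I leaves $x_2$ unchanged and plays as $\omega_k$ the sign of $x_1^k-\sum_{j<k,\ j\text{ even}}\omega_j5^{-j}$, taking $+1$ if this is zero.

The limit of $x^k$ lies in $P(T)\subset A$, and its second coordinate is that of $\pi(\omega)$. It therefore equals $\pi(\omega')$ for some $\omega'\in G$ with the same odd digits as $\omega$.

After time $s_k$, the first coordinate moves by at most $\frac34 5^{-k}$. For even $k$, the later even digits contribute at most $\frac1{24}5^{-k}$. Since $\frac34+\frac1{24}<1$, induction gives $\omega_k=\omega_k'$ for even $k$ as well. So I wins.

Given a cobridge, II argues in the same way using (S2). The limit then lies in $(C'\times C'')\setminus\pi(G)$, and II wins. This proves the claim.

Undetermined sets $G$ exist by the axiom of choice, and they can be taken analytic under the axiom of constructibility [11, Chapter 33]. For such $G$, the solution fails to exist at $z_0$ for every $\lambda$. Hence Theorem 4 is false for arbitrary bounded costs. If ZFC is consistent, it cannot prove the theorem even for indicators of analytic sets.
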